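# Inscribing random high-dimensional polytopes in almost linear time via slack matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the worst case, realizing a combinatorial type with all vertices on the sphere is as hard as the existential theory of the reals. We show that this task is easy for random polytopes of high dimension. Let $P$ be the convex hull of $n$ uniform points on the unit sphere in $\mathbb R^d$, where $d^{1/c}\le n\le e^{cd}$ for a small constant $c$, and let $m$ be its number of facets. We give an algorithm that reads only the zero pattern of the slack matrix and, with high probability, returns an exact rational inscription in time $m^{1+o(1)}$. It recovers the hidden points up to a Möbius transformation with the optimal precision $m^{-1+o(1)}$. We also prove that, with high probability and for suitable weights, the semidefinite program of Chen, Gouveia, Hare and Wiebe is tight for $P$.

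## 1 Introduction

A polytope is *inscribable* if it is combinatorially equivalent to a polytope with all vertices on the unit sphere, called an *inscription*. Steinitz [23] found 3-polytopes with no inscription, and Rivin's characterization [21] makes the three-dimensional problem decidable in polynomial time. Padrol and Ziegler [19] asked for strong criteria in higher dimensions. Adiprasito, Padrol and Theran [1] showed that recognizing the face lattices of inscribed simplicial polytopes is equivalent to the existential theory of the reals. General algorithms for that theory [20] take time exponential in the number of coordinates.

In computations, inscriptions are nevertheless often found. Firsching [11] inscribed almost all simplicial 4-polytopes with at most ten vertices. Chen, Gouveia, Hare and Wiebe [5] expressed inscribability as a rank minimization problem built on the slack matrix and approximated it by a weighted semidefinite program (SDP). They proved tightness for polygons, simplices, cubes and cross-polytopes. They also sampled points on the sphere and tried to inscribe the resulting combinatorial types. Their experiments raise two questions:

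> Can an inscription of a random polytope of high dimension be found efficiently from its combinatorial type? Is the SDP tight for such a polytope?

We answer both positively when the number of vertices ranges from polynomial to exponential in the dimension. Throughout, $v_1,\dots,v_n$ are independent uniform points of the unit sphere $\mathbb S\subset\mathbb R^d$, and $P$ is their convex hull.

**Theorem 1.** *There are constants $c,C>0$ and a deterministic algorithm that performs $m\,n^{O(1)}$ bit operations on a list of $m$ facets on $n$ vertices and has the following property. If $d^{1/c}\le n\le e^{cd}$ and the input is the facet list of $P$, then with probability at least $1-n^{-c}$:*

1. *the output consists of rational points $x_1,\dots,x_n\in\mathbb S$ whose convex hull has the given facets and has the origin in its interior;*
2. *$(C^{-1}\log n)^{d/2}\le m\le (C\log n)^{d/2}$;*
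3. *some Möbius transformation $T$ of $\mathbb S$ satisfies $|x_i-T(v_i)|\le n^2(\log\log n/\log n)^{d/2}$ for all $i$.*

As $d\to\infty$, the running time is therefore $m^{1+o(1)}$ and the precision is $m^{-1+o(1)}$. The exponent $-1$ is optimal, because by Lemma 3 moving the points by $m^{-1-o(1)}$ does not change the facets.

**Theorem 2.** *In the same range, with probability at least $1-n^{-c}$, there are positive weights for which the SDP of [5] has a unique solution. This solution has rank $d+1$ and is the matrix of the inscription $v_1,\dots,v_n$.*

To our knowledge, no polynomial-time guarantee was known for this random model in any dimension above three. The closest results concern other objects. Random order types need only a few bits per coordinate [9, 15], which gives short certificates but no way to find them. Limits of order types can be projectively rigid [13]. Positions in random geometric graphs can be reconstructed approximately [7, 10].

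Several ingredients are borrowed. The expected number and heights of the facets of $P$ were studied in [4], and we derive the estimates we need. We also use the hyperplane estimate of angles from Goemans–Williamson rounding, volume sampling [8], Nyström's method [2, 16], Newton's method for inequalities [22], and stress certificates for bipartite frameworks [6]. The main new step is a rigidity statement: the almost vanishing entries of the slack matrix determine the sample up to Möbius transformations, and they do so through linear inequalities.

Section 2 proves concentration for facet counts, and Section 3 deduces the rigidity statement. Section 4 presents the algorithm and Section 5 treats the SDP. Section 6 discusses what remains open. An eigenvalue computation is deferred to the appendix.

### 1.1 Notation

Integrals over spheres use the uniform probability measure. We write $\|\cdot\|$ for the Frobenius norm, $\|\cdot\|_{\rm op}$ for the operator norm, and $q_{ab}=\langle v_a,v_b\rangle$.

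For a configuration $x=(x_1,\dots,x_n)$ and a $d$-set $F$ of indices, $X_F$ is the matrix with columns $x_i$, $i\in F$. We put
$$h_F(x)=X_F^{-\top}\mathbf 1,\qquad S_{F,i}(x)=1-\langle h_F(x),x_i\rangle .$$
When the origin is interior and $F$ ranges over the facets, the $S_{F,i}$ are the entries of the slack matrix. Let $\mathcal D_{F,i}(x)$ be the determinant with columns $(1,x_j)$, $j\in F$, followed by $(1,x_i)$.

It suffices to prove both theorems, with failure probability $n^{-\Omega(1)}$, along every sequence with
$$\log d=o(\log n),\qquad \log n=o(d).$$
Indeed, counterexamples with $c\to0$ would form such a sequence. We fix one and set
$$L=\log n,\qquad K=n^{1/1000},\qquad \eta=(\log L/L)^{d/2}.$$
We write $A\lesssim B$ for $A\le n^{o(1)}B$, so fixed powers of $d$ are $\lesssim1$. A quantity is *negligible* if it is smaller than every fixed power of $1/n$; examples are $\eta$ and $e^{-\Omega(d)}$. "With high probability" means with probability $1-n^{-\Omega(1)}$. Except with negligible probability, $|q_{ab}|\le (L/d)^{1/4}$ for all $a\ne b$.

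A random variable is *tame* if each fixed moment is $\lesssim 1$. By the Marcinkiewicz–Zygmund inequality, an average of $n$ conditionally independent tame variables differs from its conditional mean by $\lesssim n^{-1/2}$ in every fixed $L^p$. Hence any $n^{O(1)}$ such averages are, with high probability, all within $n^{-2/5}$ of their means. We call this the *law of large numbers*.

## 2 Facets of random inscribed polytopes

This section computes expected facet counts and then shows that they are concentrated at every vertex.

### 2.1 Expected counts

Let $\varphi(t)\propto(1-t^2)^{(d-3)/2}$ be the density of a coordinate on $\mathbb S$, so that $\varphi\le\sqrt d$. Put $\kappa(t)=\int_t^1\varphi$. Integration by parts gives, for $t>0$,
$$\frac{(d-1)t}{1-t^2}\le\frac{\varphi(t)}{\kappa(t)}\le\frac{(d-1)t}{1-t^2}\Big(1+\frac1{(d-1)t^2}\Big).\tag{1}$$
Let $\mathcal I=\{t: d/2\le n\kappa(t)\le 2d\}$. This interval has length at least $1/d$, and on it
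$$dt^2=(2+o(1))L,\qquad n\varphi(t)\asymp d^{3/2}L^{1/2}.\tag{2}$$

Take $j\le3$ unit vectors with Gram matrix $G$. Their inner products with a uniform point have joint density $c_{d,j}(\det G)^{-1/2}(1-s^\top G^{-1}s)_+^{(d-j-2)/2}$, where $c_{d,j}\asymp d^{j/2}$. If all $s_i\ge\min\mathcal I-n\eta$, this density is
$$\lesssim(\det G)^{-1/2}\,n^{-j/\|G\|_{\rm op}}.\tag{3}$$
For two vectors with inner product $q$, denote it by $\varphi_q(s,s')$.

An oriented hyperplane is a pair $\omega=(u,t)$ with $u\in\mathbb S$. Put $\mathbb S_\omega=\{v\in\mathbb S:\langle u,v\rangle=t\}$. If $t\in\mathcal I$ is fixed and $u$ is uniform, two independent uniform points of $\mathbb S_\omega$ have the following density on $\mathbb S\times\mathbb S$, where $q$ is their inner product:
$$p_t(q)=\frac{\varphi_q(t,t)}{\varphi(t)^2}=c'\,(1-q^2)^{-1/2}\Big(1-\frac{2t^2}{1+q}\Big)_+^{(d-4)/2}(1-t^2)^{3-d},\qquad c'\asymp1.\tag{4}$$
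By (3), $p_t(q)\lesssim n^{2|q|}(1-q^2)^{-1/2}$. Since $L=o(d)$, the variable $\sup_t p_t(q_{12})$ is tame.

For $d$ points, let $J$ be $(d-1)!$ times the volume of their simplex. Let $\bar J(t)$ be its mean for independent uniform points of $\mathbb S_\omega$. By the Blaschke–Petkantschin formula (see [4, 17]), the heights $t$ of the facets of $P$ have intensity
$$M(t)=\binom nd\operatorname{area}(\mathbb S)\,\varphi(t)^d(1-\kappa(t))^{n-d}\bar J(t).\tag{5}$$
Given $t$, the outer normal $u$ is uniform, the vertices have density $J/\bar J(t)$ on $\mathbb S_\omega^d$, and the other points are independent and uniform below the hyperplane. Put $M=\int_{\mathcal I}M(t)\,dt$. The *facet law* is this distribution, with $t$ drawn from the density $M(t)/M$ on $\mathcal I$. We write $\mathbb E_t$ for the average over this $t$.

**Lemma 3.**

1. *For independent uniform points of $\mathbb S_\omega$, the ratio $J/\bar J(t)$ is tame. Moreover $|\log\bar J(t)|=O(d)$ for $|t|\le\max\mathcal I$.*
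2. *We have $M=(\Theta(L))^{d/2}$ and $M(t)=O(d^2M)$. The integral of $M(t)/M$ outside $\mathcal I$ is negligible.*
3. *With high probability, every facet $F$ has height at least $d^{-1/2}$ and satisfies $|\mathcal D_{F,i}(v)|\ge(CL)^{-d/2}$ for all $i\notin F$.*

*Proof.* (1) Put $r=d-1$. For $t=0$ and integer $2s\ge0$, Miles' formula [17] reads
$$\mathbb EJ^{2s}=\frac{\Gamma(\binom r2+ds)}{\Gamma(\binom r2+rs)}\Big(\frac{\Gamma(r/2)}{\Gamma(r/2+s)}\Big)^{d}\prod_{j=1}^r\frac{\Gamma(j/2+s)}{\Gamma(j/2)}.$$
The logarithm of the right side has second derivative $O(\log d)$ in $s$. Hence $\mathbb EJ^p\le d^{O(p^2)}(\mathbb EJ)^p$. Also $\mathbb EJ^2=d!/r^r$, and changing $t$ multiplies $J$ by $(1-t^2)^{r/2}$.

(2) The size of $M$ follows from (2), (5) and $\operatorname{area}(\mathbb S)=\Theta(d^{-1/2})^d$. Next,
$$(\log M(t))'=\frac{(n-d)\varphi}{1-\kappa}-\frac{(d^2-2d-1)t}{1-t^2}.$$
By (1), this is at least $n\varphi/4$ when $n\kappa\ge3d/2$, and at most $-n\varphi/4$ when $n\kappa\le3d/4$. So outside $\mathcal I$ the function $M(t)$ is at most $e^{-d/16}$ times its maximum. On $\mathcal I$ the logarithmic derivative is $O(d^2)$, so this maximum is $O(d^2M)$.

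(3) Since $\kappa(d^{-1/2})\ge1/10$, the expected number of lower facets is at most $2\binom nd(9/10)^{n-d}$. Next, $|\mathcal D_{F,i}|$ is $J$ times the distance from $v_i$ to the hyperplane. The expected number of pairs with $|\mathcal D_{F,i}|\le\mu$ is thus at most
$$n\sqrt d\,\mu\binom nd\operatorname{area}(\mathbb S)\int\varphi^d(1-\kappa)^{n-d-1}\,dt\le\mu\,(O(L))^{d/2}.$$
Here we used parts 1 and 2 for $|t|\le\max\mathcal I$, and $\varphi(t)\le\varphi(\max\mathcal I)$ otherwise. Take $\mu=(CL)^{-d/2}$ with $C$ large. ∎

Let $f(q)$ be the density on $\mathbb S\times\mathbb S$ of the first two vertices under the facet law.

**Lemma 4.** *The variable $f(q_{12})$ is tame, $f(0)\ge n^{-o(1)}$, and $(\log f)'(q)\ge1$ for $|q|\le(L/d)^{1/4}$. Under the facet law, $\mathbb Eq^2=O(L^2/d^2+1/d)$.*

*Proof.* We have $f(q)=\mathbb E_t[p_t(q)W(q')]$, where $q'=(q-t^2)/(1-t^2)$. Here $W(q')$ is the mean of $J/\bar J$, given that the first two points subtend the angle $\arccos q'$ at the center of $\mathbb S_\omega$.

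Rescale $\mathbb S_\omega$ to a unit sphere and place these points at $\rho e_1\pm\sqrt{1-\rho^2}\,e_2$, where $\rho^2=(1+q')/2$. Then $J=2\sqrt{1-\rho^2}\,|\alpha+\rho\alpha'|$, with $\alpha,\alpha'$ depending only on the other points. Reflection in $e_1^\perp$ gives
$$\mathbb E|\alpha+\rho\alpha'|=\mathbb E|\alpha-\rho\alpha'|=\mathbb E\max(|\alpha|,\rho|\alpha'|).$$
The logarithmic derivative of this function lies in $[0,1/\rho]$. Thus $W=O(W(0))$ everywhere and $(\log W)'=O(1)$ on $[-\frac12,\frac12]$. Since $\mathbb EW=1$, we get $W(0)\asymp1$.

By (4), $\log p_t(0)=O(dt^4+1)=o(L)$, and $(\log p_t)'=(2+o(1))L$ in the stated range. The first three claims follow. The last follows from $q=t^2+(1-t^2)q'$ and $W=O(1)$. ∎

### 2.2 Concentration

For a $d$-set $F$, let $(u_F,t_F)$ with $t_F>0$ be the hyperplane through its sample points, and let $J_F$ be its value of $J$. Call $F$ *good* if $t_F\in\mathcal I$ and $J_F\le K\bar J(t_F)$. Define the slightly enlarged cap
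$$\mathcal C_F=\{x\in\mathbb S:\langle u_F,x\rangle\ge t_F-n\eta\}.$$

**Lemma 5.** *Let $U$ be a set of at most four indices. Assign to each $i\in U$ one of the conditions*

- *(a) $i\in F$;*
- *(b) $i\notin F$ and $v_i\in\mathcal C_F$;*
- *(c) $i\notin F$ and $|t_F-\langle u_F,v_i\rangle|\le\eta$,*

*where (c) is used $\chi\le1$ times. Let $Z$ count the good $F$ that satisfy these conditions and have no $v_i$, $i\notin F\cup U$, above their hyperplane. Put $\zeta=Mn^{-|U|}\eta^\chi$. Then $\mathbb EZ^2\lesssim K^2\zeta^2$.*

*If $|U|=3$ and the three points satisfy $|q_{ij}|\le(L/d)^{1/4}$, then also $\mathbb E[Z\mid (v_i)_{i\in U}]\lesssim K\zeta$.*

*Proof.* The hyperplane of $F$ is a zero of $\omega\mapsto(\langle u,v_i\rangle-t)_{i\in F}$, with Jacobian $J_F\le K\bar J(t)$. We use the Kac–Rice upper bound [3], obtained by thickening hyperplanes to slabs and applying Fatou's lemma. It integrates, over the hyperplanes, the Jacobians times one factor for each random point. That factor is the density of the point lying on its prescribed hyperplanes, or the probability of its other conditions.

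Let $h$ be the number of conditions (a). At most $\binom nd(d/n)^h$ sets $F$ are admissible. For the second claim, fix the points of $U$ and integrate over $u$. By (3), they contribute $\lesssim n^{-3}\eta^\chi$ in place of $h$ factors $\varphi(t)$ in (5). Since $d\le n\varphi(t)$, the claim follows.

The facet law gives $\mathbb EZ\lesssim\zeta$, and $\zeta\ge1$ by Lemma 3. For distinct pairs,
$$\mathbb EZ(Z-1)\le K^2M^2\,\mathbb E\,\mathcal R(\omega,\omega').$$
Here $\omega,\omega'$ are independent hyperplanes from the facet law, and $\mathcal R$ is the sum of the products of factors over admissible $F\ne F'$, divided by $\binom nd^2(\varphi\varphi')^d((1-\kappa)(1-\kappa'))^{n-d}$. Primes indicate evaluation at $t'$. Put $q=\langle u,u'\rangle$ and $\sigma=\sqrt{1-q^2}$, and fix a small constant $\sigma_0$.

*Case $\sigma\ge\sigma_0$.* By (3), the factor of a point constrained by both hyperplanes is at most
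$$\alpha=n^{2|q|/(1+|q|)+o(1)}\le n^{1-\Omega(1)}$$
times the product of its two separate factors. In particular, the caps above the hyperplanes meet in measure $o(1/n)$. So the points outside $F\cup F'\cup U$ contribute $O(((1-\kappa)(1-\kappa'))^{n-d})$.

The proportion of admissible pairs with $s$ common elements outside $U$ is at most $(2d^2/n)^s/s!$. Therefore
$$\mathcal R\lesssim(\zeta/M)^2\alpha^4\exp(2d^2\alpha/n)\lesssim(\zeta/M)^2n^{8|q|},$$
and $\mathbb En^{8|q|}\lesssim1$.

*Case $\sigma<\sigma_0$.* Drop conditions (a) and (b) and all emptiness conditions. The factors $(1-\kappa)^{n-d}$ in the denominator cost $e^{O(d)}$. Given $\langle u,v\rangle$ near $\mathcal I$, the density of $\langle u',v\rangle$ is at most $2\sqrt d/\sigma$. By (2), the pairs with $|F\cap F'|=s$ therefore contribute at most $e^{O(d)}\binom ds(C_1/(\sigma\sqrt L))^s$ for an absolute $C_1$, apart from condition (c). That condition, if present, contributes a factor $\lesssim\eta^2/\max(\sigma,\eta)$.

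We have $s\le d-1$. If $s\ge1$, then $|t'-qt|\le\sigma$, which has probability $O(d^2\sigma)$ by Lemma 3. The density of $\sigma$ is $O(\sqrt d\,\sigma^{d-2})$. So this case contributes at most
$$e^{O(d)}\eta^{2\chi}\int_0^{\sigma_0}\frac{\sigma^{d-2}+\max(\sigma,C_1/\sqrt L)^{d-1}}{\max(\sigma,\eta)}\,d\sigma\le e^{O(d)}\eta^{2\chi}\sigma_0^{d-2}\log(1/\eta).$$
The implied constant does not depend on $\sigma_0$, and $\log(1/\eta)\le d^2$. For small $\sigma_0$ the bound is a negligible multiple of $\eta^{2\chi}$. ∎

**Proposition 6.** *Let $w$ be a measurable function of $v_a$, $v_b$ and $\{v_i:i\in F\}$ with $|w|\le1$. Define $X_{ab}$ in either of the following ways.*

- *Type I: $X_{ab}=\frac{n^2}M\sum w$, over good $F\ni a,b$ such that $\mathcal C_F$ contains no other sample point.*
- *Type II: $X_{ab}=\frac{n^2}{M\eta}\sum w$, over good $F$ with $b\in F$, $a\notin F$ and $|t_F-\langle u_F,v_a\rangle|\le\eta$, such that $\mathcal C_F$ contains no $v_i$ with $i\notin F\cup\{a\}$.*

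*With probability at least $1-n^{-1/4}$, every $a$ satisfies*
$$\frac1n\sum_{b\ne a}\big|X_{ab}-\mathbb E[X_{ab}\mid v_a,v_b]\big|\le2n^{-1/3}.$$

*Proof.* For $i\ne a,b$, let $D_i$ subtract the expectation over $v_i$. The Hoeffding decomposition gives
$$X_{ab}-\mathbb E[X_{ab}\mid v_a,v_b]=\sum_iY_i+Y'_{ab},\qquad \mathbb E(Y'_{ab})^2\le\sum_{i<j}\mathbb E(D_iD_jX_{ab})^2,$$
where $Y_i=\mathbb E[D_iX_{ab}\mid v_a,v_b,v_i]$.

Replacing $v_i$ by an independent copy affects the term of $F$ only if $i\in F$ or one of the two copies lies in $\mathcal C_F$. The second difference in $v_i,v_j$ is thus bounded, up to the normalizing constant, by a sum of 16 variables of the form $Z$ with $U=\{a,b,i,j\}$. Lemma 5 gives $\mathbb E(Y'_{ab})^2\lesssim K^2n^{-2}$. By Markov's inequality and a union bound over $a$, all averages $\frac1n\sum_b|Y'_{ab}|$ are at most $n^{-1/3}$, except with probability $\lesssim K^2n^{-1/3}$.

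Likewise, the second claim of Lemma 5 gives $|Y_i|\lesssim K/n$ outside an event of negligible probability. By the first claim and Cauchy–Schwarz, that event contributes negligibly to all expectations involved. Given $v_a,v_b$, the $Y_i$ are independent and centered. Hoeffding's inequality for the truncated variables shows that $|\sum_iY_i|\le n^{-1/3}$ except with negligible probability. ∎

We may apply the proposition to $d^{O(1)}$ functions $w$ at once. Let $N_{ab}$ be the number of facets containing $a$ and $b$.

**Corollary 7.** *With high probability, every $a$ satisfies*
$$\frac1n\sum_{b\ne a}\Big|\frac{n(n-1)}{d(d-1)M}N_{ab}-f(q_{ab})\Big|\le n^{-1/4}.\tag{6}$$
*Given $d^{O(1)}$ symmetric functions $w$ of the vertices of a facet, with $|w|\le1$, we also have with high probability, for all $a$,*
$$\frac n{dM}\sum_{F\ni a}w=\mathbb E[w\mid\text{first vertex}=v_a]+O(n^{-1/4}),\qquad\frac1M\sum_Fw=\mathbb Ew+O(n^{-1/4}).$$
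*Here the sums run over facets and the expectations use the facet law. In particular, $m=(1+o(1))M$.*

*Proof.* By Lemma 3, the expected number of facets excluded from a Type I sum is a negligible multiple of $M$. By Markov's inequality we may ignore them, both in the sums and in their conditional expectations. Proposition 6 then gives (6), and its analogue with $f(q_{ab})$ multiplied by the conditional mean of $w$. Average over $b$, and then over $a$, using the law of large numbers. ∎

## 3 Rigidity from almost vanishing slacks

We now show that a small motion of the sample that nearly preserves the facet inequalities is close to a Möbius motion.

A good $d$-set $F\not\ni a$ is a *witness* for $a$ if $\|V_F^{-1}\|\le K$, if $|t_F-\langle u_F,v_a\rangle|\le\eta$, and if $\mathcal C_F$ contains no $v_i$ with $i\notin F\cup\{a\}$. Its sign $\varsigma\in\{\pm1\}$ is the sign of $t_F-\langle u_F,v_a\rangle$. With $\beta=V_F^{-1}v_a$, put
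$$\Lambda_{F,a}(\delta)=\sum_{b\in F}\beta_b\langle u_F,\delta_b-\delta_a\rangle .$$
Up to a negligible term, this is $t_F$ times the derivative of $S_{F,a}$ in the direction $\delta$.

For $t\in\mathcal I$, the second moment matrix of $\mathbb S_\omega$ is $\Sigma_\omega=t^2uu^\top+\frac{1-t^2}{d-1}(I-uu^\top)$. The function $\pi_\omega(x,v)=x^\top\Sigma_\omega^{-1}v$ is bounded by $2d$. It is the kernel of the orthogonal projection $\Pi_\omega$ of $L^2(\mathbb S_\omega)$ onto the affine functions. Define
$$k(x,v)=\mathbb E_t\Big[p_t(\langle x,v\rangle)\,\mathbb E\Big(\pi_\omega(x,v)\tbinom1u u^\top\;\Big|\;\langle u,x\rangle=\langle u,v\rangle=t\Big)\Big],\tag{7}$$
and $k(x,x)=0$. Let $k'$ consist of the last $d$ rows of $k$, and put
$$\gamma_0=\mathbb E_t\frac{1-t^2}{d-1},\qquad g(x,v)=\gamma_0^{-1}(I-xx^\top)\,k'(x,v)\,(I-vv^\top).$$
These kernels are tame, and they are $\lesssim1$ on all pairs of sample points. The integral operator with kernel $g$ acts on tangent vector fields by
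$$\mathcal G\Phi(x)=\gamma_0^{-1}(I-xx^\top)\,\mathbb E_t\,\mathbb E\big[u\,(\Pi_\omega\langle u,\Phi\rangle)(x)\mid\langle u,x\rangle=t\big].\tag{8}$$

A *Möbius field* has the form $\Xi(x)=Bx+z-\langle z,x\rangle x$ with $B$ skew-symmetric. The following lemma is proved in the appendix.

**Lemma 8.** *The operator $\mathcal G$ is self-adjoint and fixes the Möbius fields. On their orthogonal complement it has norm at most $1-1/d$.*

**Proposition 9.** *With high probability the following holds for all $\varepsilon,\tau\ge0$. Suppose that $\delta_i\perp v_i$ and $|\delta_i|\le\varepsilon$ for all $i$, and that $\varsigma\Lambda_{F,a}(\delta)\ge-\tau$ for every $a$ and every witness $F$ for $a$. Then there is a Möbius field $\Xi$ with $\|\Xi\|_{L^2}\lesssim\varepsilon$ and*
$$\max_a|\delta_a-\Xi(v_a)|\lesssim\tau+\varepsilon/K.$$

*Proof.* **Step 1: averaging the witnesses.** Let $\bar J_2(t)$ be the mean of $J^2$ for independent uniform points of $\mathbb S_\omega$. Set
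$$w_F=\frac{J_F\bar J(t_F)}{\bar J_2(t_F)\,M\eta\,\varphi(t_F)},\qquad B^\varsigma_{ab}=n\sum_F w_F\,\beta_b\tbinom1{u_F}u_F^\top,$$
where $F$ runs over the witnesses for $a$ that contain $b$ and have sign $\varsigma$. The entries of $B_{ab}^\varsigma/K^2$ are sums of Type II.

The factor $J\bar J/\bar J_2$ changes the density of the vertices in the facet law to one proportional to $(\det V_F)^2$. For independent uniform $y_2,\dots,y_d\in\mathbb S_\omega$, expanding the determinants gives
$$\mathbb E[\det(x,y_2,\dots,y_d)\det(v,y_2,\dots,y_d)]=(d-1)!\,\det\Sigma_\omega\;\pi_\omega(x,v).$$
Under the new density $v_b$ is uniform on $\mathbb S_\omega$, and Cramer's rule gives
$$\mathbb E[\beta_b\mid v_b]=\pi_\omega(v_a,v_b)/d,\qquad\mathbb E\|V_F^{-1}\|^2=\operatorname{tr}\Sigma_\omega^{-1}\lesssim1.$$
By rotational symmetry about $u$, conditioning on $v_b$ does not affect the law of $(J_F,\|V_F^{-1}\|)$. So the restrictions $\|V_F^{-1}\|\le K$ and $J_F\le K\bar J$ change the first expectation by $\lesssim1/K$.

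Apply (5) to the points other than $v_a$. Their facet intensity on $\mathcal I$ is $(1+O(d/n))M(t)$, even when $\mathcal C_F$ must be empty. Up to the errors just noted, $\mathbb E[B_{ab}^\varsigma\mid v_a,v_b]$ is therefore (7) with two changes: the condition becomes $\langle u,v_a\rangle=t-\varsigma s$, and $p_t$ becomes $\varphi_{q_{ab}}(t-\varsigma s,t)/\varphi(t)^2$. The result is averaged over $s\in(0,\eta)$. Since $q_{ab}=o(1)$, this shift has a negligible effect. Proposition 6 now yields, for all $a$ and both signs,
$$\frac1n\sum_{b\ne a}\|B^\varsigma_{ab}-k(v_a,v_b)\|\lesssim1/K.\tag{9}$$
Since $\sum_b\beta_b=1+o(1)$, taking the trace of the last $d$ rows shows that $\sum_Fw_F\lesssim1$ for each $a$.

**Step 2: from inequalities to equations.** Put $\zeta=\tau+\varepsilon/K$, and let $e\perp v_a$ be a unit vector. Multiply the inequality of each witness by $w_F(1+\varsigma\langle e,u_F\rangle)\ge0$ and add:
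$$\sum_{\varsigma=\pm1}\Big\langle\tbinom\varsigma e,\ \frac1n\sum_bB^\varsigma_{ab}(\delta_b-\delta_a)\Big\rangle\ge-2\tau\sum_Fw_F.$$
Replace $B_{ab}^\varsigma$ by $k(v_a,v_b)$, using (9). The first coordinates of the two signs cancel.

Since $\Pi_\omega$ fixes constants, $\int k'(v_a,v)\,dv=\mathbb E_t\mathbb E[uu^\top\mid\langle u,v_a\rangle=t]$. This matrix acts as $\gamma_0$ on $v_a^\perp$. Applying the law of large numbers to $\frac1n\sum_bk'(v_a,v_b)$ and varying $e$, we obtain
$$|\delta_a-\Phi(v_a)|\lesssim\zeta,\qquad\text{where }\ \Phi(x)=\frac1n\sum_bg(x,v_b)\delta_b.\tag{10}$$

**Step 3: solving the equations.** We have
$$\Phi(x)-\mathcal G\Phi(x)=\frac1n\sum_ag(x,v_a)(\delta_a-\Phi(v_a))+\frac1n\sum_bE_b(x)\delta_b,$$
where
$$E_b(x)=\frac1n\sum_ag(x,v_a)g(v_a,v_b)-\int g(x,y)g(y,v_b)\,dy.$$
By the law of large numbers, $\frac1n\sum_b\|E_b(x)\|\le n^{-1/3}$, both at every sample point and in $L^2(dx)$. This event does not involve $\delta$. Hence $\Phi-\mathcal G\Phi$ is $\lesssim\zeta$ in both senses.

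Let $\Xi$ be the orthogonal projection of $\Phi$ onto the Möbius fields. Then $\|\Xi\|_{L^2}\le\|\Phi\|_{L^2}\lesssim\varepsilon$, and Lemma 8 gives $\|\Phi-\Xi\|_{L^2}\lesssim\zeta$. By Cauchy–Schwarz, $|\mathcal G\Phi(x)-\Xi(x)|=|\mathcal G(\Phi-\Xi)(x)|\lesssim\zeta$ for every $x$. Together with (10), this completes the proof. ∎

## 4 Algorithm

The algorithm estimates the points from the numbers $N_{ab}$ and improves the estimate by linear programming. To *round* a vector near $\mathbb S$ means to replace it by a nearby rational point of $\mathbb S$, using stereographic coordinates. The parameters may be replaced by nearby powers of two.

**Algorithm 1.** *Input:* the facet list.

1. For each $a$, let $\mathcal B_a$ consist of $\lfloor n/2\rfloor$ indices $b\ne a$ with the largest $N_{ab}$. Put $\hat G_{ab}=\cos(\pi|\mathcal B_a\triangle\mathcal B_b|/n)$, and let $\hat G_0$ be the leading $d\times d$ block. Obtain $x_a$ by normalizing $\hat G_0^{-1/2}(\hat G_{1a},\dots,\hat G_{da})^\top$ and rounding, with total numerical error at most $1/n$. Set $\varepsilon=n^{-1/10}$.
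2. While $\varepsilon>n\eta$, find vectors $\xi_i\perp x_i$ with $\|\xi_i\|_\infty\le\varepsilon$ such that
$$S_{F,i}(x)+\nabla S_{F,i}(x)\cdot\xi\ge-K^{13}\varepsilon^2\tag{11}$$
for all facets $F$ with $\|X_F^{-1}\|\le K^4$ and all $i\notin F$. Replace $x_i$ by a rounding within $2d\varepsilon^2$ of $x_i+\xi_i$, and halve $\varepsilon$.
3. For each of the two coherent orientations of the facets, maximize $\min_{F,i}(\mathcal D_{F,i}(x)+\nabla\mathcal D_{F,i}(x)\cdot\xi)$ subject to $\xi_i\perp x_i$ and $\|\xi_i\|_\infty\le\varepsilon$. Round $x+\xi$ as above. Return the result if all its determinants $\mathcal D_{F,i}$ are positive.

If a step cannot be carried out, the algorithm reports failure.

### 4.1 The starting point

**Lemma 10.** *With high probability, Step 1 gives $\max_a|x_a-Ov_a|\le n^{-1/10}$ for some orthogonal $O$.*

*Proof.* By Lemma 4, if $|q_{ab}|\ge n^{-1/8}$, then $f(q_{ab})-f(0)$ has the sign of $q_{ab}$ and absolute value at least $n^{-1/8-o(1)}$. By (6) and the law of large numbers, comparing the normalized $N_{ab}$ with $f(0)$ therefore gives the sign of $q_{ab}$ for all but $\lesssim n^{7/8}$ indices $b$.

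The set of $b$ above this threshold has size $n/2\pm n^{7/8+o(1)}$, and it contains or is contained in $\mathcal B_a$. So $\mathcal B_a$ differs from $\{b:q_{ab}>0\}$ in $\lesssim n^{7/8}$ elements.

A random central hyperplane separates $v_a$ and $v_b$ with probability $\arccos(q_{ab})/\pi$. Hence $|\hat G_{ab}-q_{ab}|\lesssim n^{-1/8}$ for all $a,b$.

Let $V_0=[v_1\cdots v_d]$ and $G_0=V_0^\top V_0$. The distance from a column to the span of the others is at most $s$ with probability at most $2s\sqrt d$. Thus $G_0\succeq I/K$ with high probability. For $O=G_0^{-1/2}V_0^\top$, we get $|x_a-Ov_a|\lesssim K^{3/2}n^{-1/8}$. ∎

The conclusions of Lemma 3 and Proposition 9 are invariant under orthogonal maps, so we assume from now on that $O=I$.

### 4.2 Halving the error

A Lorentz matrix $A$ near the identity acts on $\mathbb S$ by $A(1,x)=\lambda(x)(1,A\cdot x)$. These maps are Möbius transformations, and their infinitesimal generators are the Möbius fields.

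**Lemma 11.** *With high probability the following holds whenever $n\eta\le\varepsilon\le n^{-1/10}$. Suppose that $\max_i|x_i-A\cdot v_i|\le\varepsilon$ and $\|A-I\|\le n^{-1/11}$. Then (11) is feasible. Every solution produces a configuration $x'$ with*
$$\max_i|x'_i-A'\cdot v_i|\le\varepsilon/2$$
*for some Lorentz matrix $A'$ with $\|A'-A\|\le K\varepsilon$.*

*Proof.* All configurations below lie within $n^{-1/12}$ of $v$. If $\|X_F^{-1}\|\le K^4$ at one point of this region, then this norm varies by at most a factor 2 throughout it. The first and second derivatives of $S_{F,i}$ are then $\lesssim K^8$ and $\lesssim K^{12}$.

For such $F$, write $(1,-h_F^\top)A^{-1}=\nu(1,-h'^\top)$. Then $\nu=1+o(1)$, and
$$S_{F,i}(y)=\nu\,\lambda(y_i)\,S_{F,i}(A\cdot y).\tag{12}$$
Thus $A$ changes these slacks by factors $1+o(1)$. In particular $S_{F,i}(A\cdot v)>0$. By Taylor's theorem, the tangential parts of $A\cdot v_i-x_i$ solve (11).

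Take any solution, and put $y=A^{-1}\cdot x'$. Then $|y_i-v_i|\lesssim\varepsilon$. Taylor's theorem and (12) give
$$S_{F,i}(y)\ge-4K^{13}\varepsilon^2\qquad\text{for all facets with }\|V_F^{-1}\|\le K^3.\tag{13}$$

We claim that every witness satisfies $\varsigma S_{F,a}(y)\ge-8K^{14}\varepsilon^2$. A positive witness is a facet, so (13) applies.

For a negative witness, $\sum_b\beta_b>1$, so $\beta_l\ge1/d$ for some $l\in F$. Put $F'=(F\setminus\{l\})\cup\{a\}$. Exchanging a column gives $\|V_{F'}^{-1}\|\le K^3$ and the identity
$$S_{F,a}=-\beta_l\,S_{F',l},$$
valid at every nearby configuration when $\beta$ is evaluated there. At $v$, it shows that $v_l$ lies below $F'$. Also $|h_{F'}-h_F|\le K^3\eta/t_F$, and the remaining points avoid $\mathcal C_F$, so they too lie below $F'$. Thus $F'$ is a facet. Since $0<\beta_l(y)\le2K$, the claim follows from (13).

Let $\delta_i$ be the tangential part of $y_i-v_i$. The derivative of $S_{F,a}$ at $v$ in this direction is
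$$t_F^{-1}\Big(\sum_b\beta_b\langle u_F,\delta_b\rangle-\langle u_F,\delta_a\rangle\Big),$$
and $|1-\sum_b\beta_b|=|S_{F,a}(v)|\le\eta/t_F$. Hence $\varsigma\Lambda_{F,a}(\delta)\ge-K^{15}\varepsilon^2-2\eta$.

Apply Proposition 9, and let $A_1$ be the exponential of the Lorentz generator of $\Xi$. Then $\|A_1-I\|\lesssim\varepsilon$ and
$$|y_i-A_1\cdot v_i|\lesssim K^{15}\varepsilon^2+\eta+\varepsilon/K.$$
The right side is $O(\varepsilon/K)$, so $A'=AA_1$ has the required properties. ∎

### 4.3 The exact inscription

*Proof of Theorem 1.* Start from Lemma 10 and apply Lemma 11 repeatedly. The changes of $A$ sum to at most $2Kn^{-1/10}\le n^{-1/11}$, so its hypothesis persists. Step 2 therefore ends with $|x_i-A\cdot v_i|\le\varepsilon\le n\eta$.

For one of the two orientations, Lemma 3 gives $\mathcal D_{F,i}(v)\ge\mu=(CL)^{-d/2}$ for all facets $F$ and all $i\notin F$. Applying $A$ divides each determinant by $d+1$ factors $1+O(n^{-1/11})$, so $\mathcal D_{F,i}(A\cdot v)\ge\mu/2$.

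By Hadamard's inequality, the errors from linearization and rounding in Step 3 are at most
$$e^{O(d)}\varepsilon^2\le e^{O(d)}(\log L/L)^d=o(\mu).$$
The optimal value is thus at least $\mu/3$, and all determinants of the rounded configuration are positive.

Consequently, every listed set is a simplex facet of the new polytope. Each of its ridges lies in a second listed facet. Since the facet adjacency graph of a polytope is connected, there are no other facets. The origin remains interior, because $P$ contains the ball of radius $d^{-1/2}$. This proves part 1. Part 2 follows from Lemma 3 and Corollary 7. Part 3 holds because Step 3 moves each point by $O(\sqrt d\,\varepsilon)$.

Finally, there are $O(\log(1/\eta))$ linear programs. Each has $O(nd)$ variables and $O(mn)$ constraints with coefficients of $n^{O(1)}$ bits. The ellipsoid method solves such a program with $n^{O(1)}$ scans of the constraints [14]. Orientations are found by sorting the ridges. The total cost is $m\,n^{O(1)}$. ∎

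The Gram matrix of the vectors $(1,0)$, $(1,x_i)$ and $(1,-h_F(x))$ is a rational solution of rank $d+1$ to the rank minimization problem of [5].

## 5 Tightness of the SDP

Given weights $\lambda_{iF}\ge0$ for $i\notin F$, the SDP of [5] is
$$\min\ \operatorname{tr}X-\sum_{i\notin F}\lambda_{iF}S_{iF}\quad\text{s.t.}\quad X=\begin{bmatrix}1&\mathbf 1^\top&\mathbf 1^\top\\\mathbf 1&A&S\\\mathbf 1&S^\top&B\end{bmatrix}\succeq0,\quad A_{ii}=2,\quad S_{iF}=0\ \ (i\in F).\tag{14}$$
We first state a certificate for tightness and then construct it from the facet statistics. Let $V$ and $H$ have columns $v_i$ and $h_F=u_F/t_F$.

**Lemma 12.** *Suppose that the $v_iv_i^\top$ span the symmetric matrices. Let $R\in\mathbb R^{n\times m}$ and a diagonal matrix $D$ satisfy*
$$VR=H,\qquad RH^\top=DV^\top,\qquad R_{iF}<0\ \ (i\notin F).$$
*If $D-RR^\top$ is positive definite on $\ker V$, then for $\lambda_{iF}=-2R_{iF}$ the unique solution of (14) is the Gram matrix of $(1,0)$, $(1,v_i)$ and $(1,-h_F)$.*

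*Proof.* The equations give $(D-RR^\top)V^\top=0$. So this matrix is positive semidefinite, and its kernel is the row space of $V$.

Every feasible $X$ is the Gram matrix of vectors $(1,0)$, $(1,v_i')$, $(1,-h_F')$ with $|v_i'|=1$ and $\langle v_i',h_F'\rangle=1$ for $i\in F$. Up to a constant, its objective value is
$$\|H'-V'R\|^2+\operatorname{tr}\big(V'(D-RR^\top)V'^\top\big).$$
This is nonnegative and vanishes at $(V,H)$. Whenever it vanishes, $V'=OV$ and $H'=OH$ for some matrix $O$. The conditions $|Ov_i|=1$ force $O^\top O=I$. ∎

*Proof of Theorem 2.* **Step 1: the first equation.** Let $c_F$ be the centroid of $F$ minus $t_Fu_F$. Call a facet *typical* if it is good and $|c_F|\le1.4/\sqrt d$. For independent uniform points of $\mathbb S_\omega$, the last inequality fails with probability $e^{-\Omega(d)}$, by concentration of measure on a product of spheres. By Lemma 3, a negligible proportion of the facets is atypical, with high probability.

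For typical $F$, put $z(v)=\sqrt d\,\langle c_F,v\rangle/|c_F|$ and
$$\psi_F=1-\theta_F+\theta_F\frac{(1+z)^4}{\int(1+z)^4}.$$
Choose $\theta_F$ so that $\int\psi_F(v)\,v\,dv=c_F$. Since $\int z(1+z)^4/\int(1+z)^4\to1.6$, we have $\theta_F\le0.9$. Thus $\psi_F\ge0.1$ and $\|\psi_F\|_{L^2}=O(1)$. Define
$$R^0_{iF}=\frac1{t_F^2}\Big(\frac{\mathbf 1[i\in F]}d-\frac{\psi_F(v_i)}n\Big)$$
for typical $F$, and $R^0_{iF}=-d^2/n$ otherwise.

By the law of large numbers for monomials, $VV^\top\succeq\frac n{2d}I$, and the typical columns of $H-VR^0$ are $\lesssim n^{-2/5}$. The other columns have norm at most $2\sqrt d$. Hence
$$R^1=R^0+V^\top(VV^\top)^{-1}(H-VR^0)$$
satisfies $VR^1=H$, and its nonincident entries are at most $-2/n$.

**Step 2: the second equation.** Apply Corollary 7 to the coordinates of $t^{-3}u$ and to the coefficients of the polynomial $t^{-3}\psi_Fu$, both set to zero on atypical facets. Given a vertex $v_a$ and the height $t$, the mean of $u$ is $tv_a$. The polynomial has mean zero, because the law of $(u,c_F)$ is invariant under $u\mapsto-u$. Therefore
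$$\sum_FR^1_{aF}h_F=\gamma\big(v_a+O(n^{-1/5})\big),\qquad\gamma=\frac Mn\,\mathbb E_t\,t^{-2}.\tag{15}$$
Multiplying by $V$ gives $\|HH^\top-\gamma VV^\top\|=O(\gamma n^{4/5})$.

For symmetric $T$ we have $\mathbb E(v^\top Tv)^2\ge2\|T\|^2/(d(d+2))$. So the map $T\mapsto\sum_i(v_i^\top Tv_i)v_iv_i^\top$ has least eigenvalue at least $n/d^2$ with high probability. This gives the spanning hypothesis of Lemma 12. It also gives $D_{ii}=\gamma+v_i^\top Tv_i=\gamma(1+O(n^{-1/6}))$ with $VDV^\top=HH^\top$. Put
$$R=R^1-(R^1H^\top-DV^\top)(HH^\top)^{-1}H.$$
Both equations of Lemma 12 now hold. By (15), the entries of $R-R^1$ are $\lesssim n^{-7/6}$, so the signs are preserved.

**Step 3: positivity.** Let $x\in\ker V$ be a unit vector. It suffices to prove $|R^\top x|^2=o(\gamma)$. The first correction annihilates $x$, while the second correction and the atypical columns contribute $o(\gamma)$. Put $y=x-\bar x\mathbf 1$, where $\bar x$ is the mean of $x$. By (2), it remains to show that
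$$\frac nM\sum_F\Big(\frac1n\sum_i(\psi_F(v_i)-1)x_i\Big)^2\quad\text{and}\quad\frac nM\sum_F\Big(\frac1d\sum_{i\in F}y_i\Big)^2\tag{16}$$
are both $o(L/d)$, where the sums run over typical facets.

Let $Y$ be the vector formed by orthonormal bases of the spherical harmonics of degrees 1 to 4. Write $\psi_F-1=\langle b_F,Y\rangle$, so that $|b_F|=O(1)$. Each of these harmonic spaces has dimension at least $d$, so Schur's lemma gives $\|\mathbb Eb_Fb_F^\top\|_{\rm op}=O(1/d)$. By Corollary 7 the same holds for the average over facets. Since $\frac1n\sum_iY(v_i)Y(v_i)^\top\preceq2I$, the first sum in (16) is $O(1/d)$.

For the second sum, let $f_2$ be $f$ with its harmonic components of degrees 0 and 1 removed. Let $Q$ have zero diagonal and entries $f_2(q_{ab})/n$. Extend the sum to all facets and expand the square. The diagonal terms contribute $O(1/d)$ by Corollary 7. For the others use (6), since the largest absolute row sum bounds the operator norm of a symmetric matrix. The removed components contribute $n^{-\Omega(1)}$, because $y\perp\mathbf 1$ and $|Vy|=|\bar x||V\mathbf 1|\lesssim n^{1/10}$. So the second sum is at most $\|Q\|_{\rm op}+O(1/d)$.

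The integral operator $\mathcal F$ with kernel $f_2$ has eigenvalues $\mathbb EP_\ell(q)$, $\ell\ge2$, under the facet law. Here $P_\ell$ is the Gegenbauer polynomial of $\mathbb S$ with $P_\ell(1)=1$. Laplace's integral [18] gives $|P_\ell(q)|\le q^2+1/(d-1)$ for $\ell\ge2$. Thus $\|\mathcal F\|_{\rm op}=o(L/d)$ by Lemma 4.

Finally, define $\Gamma:\mathbb R^n\to L^2(\mathbb S)$ by $\Gamma x=n^{-1/2}\sum_ax_af_2(\langle v_a,\cdot\rangle)$. The entries of $Q^2$ are empirical versions of those of $\Gamma^*\Gamma$. The operator $\Gamma\Gamma^*$ is an average of independent operators with mean $\mathcal F^2$. Since $f_2$ is tame, computing variances gives, in Hilbert–Schmidt norm,
$$\mathbb E\|Q^2-\Gamma^*\Gamma\|^2+\mathbb E\|\Gamma\Gamma^*-\mathcal F^2\|^2\lesssim1/n.$$
Hence $\|Q\|_{\rm op}^2\le\|\mathcal F\|^2_{\rm op}+n^{-1/3}$ with high probability. Both sums in (16) are therefore $o(L/d)$, uniformly in $x$, and Lemma 12 applies. ∎

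## 6 Conclusion

For $d^{1/c}\le n\le e^{cd}$, the zero pattern of the slack matrix of a random inscribed polytope suffices to compute an exact inscription in almost linear time. The SDP of [5] is also tight for these polytopes, although they have no symmetry in their construction.

The results are asymptotic, and we have not estimated $c$. They do not cover the small instances tested in [5], the range $n<d^{1/c}$, or fixed $d\ge4$ with $n\to\infty$. A failure of Algorithm 1 does not certify non-inscribability. The weights in Theorem 2 are built from the sampled points, as in the duality-gap tuning of [5]. It would be interesting to prove convergence of a rule that adjusts them using only the facet list.

## Appendix: Eigenvalues of $\mathcal G$

*Proof of Lemma 8.* By (8), $\mathcal G$ is self-adjoint and
$$\langle\Phi,\mathcal G\Phi\rangle=\gamma_0^{-1}\,\mathbb E_t\mathbb E_u\|\Pi_\omega\langle u,\Phi\rangle\|^2_{L^2(\mathbb S_\omega)}.$$
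Without the projection, the inner expectation equals $\frac{1-t^2}{d-1}\|\Phi\|_{L^2}^2$. Let $r_t(\Phi)$ be the fraction of this quantity retained by the projection. For a Möbius field, $\langle u,\Xi\rangle$ is affine on $\mathbb S_\omega$, so $\mathcal G\Xi=\Xi$.

The square-integrable tangent fields decompose into pairwise inequivalent irreducible $O(d)$-modules of two kinds [12]. For each $\ell\ge1$, these are the gradients of the spherical harmonics of degree $\ell$, and the divergence-free tangent fields whose coordinates are spherical harmonics of degree $\ell$. The two modules with $\ell=1$ form the Möbius fields. By Schur's lemma, it suffices to show $r_t\le1-1/d$ on every other module, for all $t\in\mathcal I$.

Put $Q_\ell=P_\ell'/P_\ell'(1)$, where $P'_\ell(1)=\ell(\ell+d-2)/(d-1)$. Let $p$ be a spherical harmonic of degree $\ell$. As a function of the unit vector $y\perp u$, the components of $p(tu+\sqrt{1-t^2}\,y)$ of degrees 0 and 1 are [18]
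$$P_\ell(t)\,p(u)\qquad\text{and}\qquad\sqrt{1-t^2}\,Q_\ell(t)\,\langle\nabla p(u),y\rangle.\tag{17}$$

For a divergence-free field, apply (17) to each coordinate and differentiate $\langle x,\Phi(x)\rangle=0$. The projection of $\langle u,\Phi\rangle$ is $-\sqrt{1-t^2}\,Q_\ell(t)\langle\Phi(u),y\rangle$. Hence $r_t=Q_\ell(t)^2$.

For $\Phi=\nabla p$ we have $\langle u,\Phi\rangle=(1-t^2)\,\partial_t\,p(tu+\sqrt{1-t^2}\,y)$. Differentiating (17) and using $\|\nabla p\|_{L^2}^2=\ell(\ell+d-2)\|p\|_{L^2}^2$ gives
$$r_t=\frac{\ell(\ell+d-2)}{d-1}(1-t^2)Q_\ell^2+\big((1-t^2)Q_\ell'-tQ_\ell\big)^2.$$
For $\ell=2$ we have $Q_2=t$, so
$$r_t=1-\frac{2d-4}{d-1}\,t^2(1-t^2)\le1-t^2\le1-\frac1d.$$

For the remaining cases use Laplace's integral $Q_\ell(t)=\mathbb Ez^{\ell-1}$. Here $z=t+\mathrm i\sqrt{1-t^2}\,s$, and $s$ is a coordinate of a uniform unit vector in $\mathbb R^{d+1}$. For $\ell\ge2$ it gives $|Q_\ell|\le\mathbb E|z|=o(1)$. For $\ell\ge3$ it gives
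$$\ell|Q_\ell|+|Q'_\ell|\le3\ell\,\mathbb E|z|^{\ell-2}\le9\,\mathbb E\frac{|z|}{(1-|z|)^2}=o(1).$$
The last estimate holds because $\mathbb E|z|^2=o(1)$ and $1-|z|^2=(1-t^2)(1-s^2)$ has bounded negative moments of each fixed order. Thus $r_t=o(1)$ uniformly in all remaining cases. ∎
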